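\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\NN}{\mathfrak N}
\newcommand{\DD}{\mathfrak D}
\newcommand{\SC}{\mathrm{sc}}
\newcommand{\PL}{\mathrm{pl}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\dist}{dist}
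\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\Large\bfseries A Product Theorem for the Oracle Complexity of\\ Nonconvex Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a nonconvex minimax method can amortize the cost of its dual subproblems when gradient noise is drawn afresh, and prove that it cannot. Consider jointly $L$-smooth objectives with primal-dual gap at most $G$ that are strongly concave or Polyak--\L{}ojasiewicz (PL) in the dual variable. For every class of noise distributions closed under linear contractions, the randomized complexity of Moreau-envelope $\eps$-stationarity equals $LG/\eps^2$ times the complexity of lowering a single strongly convex, respectively PL, function by $\eps^2/L$. Only absolute constants are lost, in the bound and in the parameters. The oracle also supplies exact function values, primal gradients, and primal proximal points, so the lower bound applies in particular to the usual stochastic gradient oracle. The lower bound is a black-box reduction that assumes no chain structure in the hard minimization problem. It recovers the known deterministic and bounded-variance lower bounds for strongly concave and concave duals, for all randomized algorithms, and extends them to heavy tails. For PL duals with condition number $\kappa$ and variance $\sigma^2$, it gives the tight rate $\Theta(LG(\kappa\eps^{-2}+\kappa^2\sigma^2\eps^{-4}))$.
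\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\R^{d_y}}f(x,y),
\end{equation}
for a jointly $L$-smooth $f$ with no convexity in $x$. In $y$, the function is either $\mu$-strongly concave (NC-SC) or satisfies the PL inequality with modulus $\mu$ (NC-PL). We put $\kappa=L/\mu$. We also treat merely concave duals on a ball (NC-C).

The fastest known methods follow a common plan. They take $O(\eps^{-2})$ proximal steps on $\Phi$ and solve an inner problem at each step \cite{lin2020,zhang2021,sapd}. Lower bounds have been obtained one setting at a time, from instances designed for each setting \cite{li2021,zhang2021,zhou2026,zwy2026,wu2026fresh,wgy2026,panli2026}.

Zhou \cite{zhou2026} proves that zero-respecting algorithms need $\Theta(\kappa LG\sigma^2\eps^{-4})$ stochastic gradients for NC-SC problems, where $G$ bounds the initial primal-dual gap. That proof multiplies $LG/\eps^2$ links by a waiting time of $\kappa\sigma^2/\eps^2$ per link. The waiting time equals $\sigma^2/(\mu\delta)$ for $\delta=\eps^2/L$, which is the classical cost of stochastic strongly convex minimization to accuracy $\delta$. The deterministic factor $\sqrt\kappa$ has the same interpretation. We ask whether there is a general law behind these formulas:
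\begin{center}
\emph{Is minimax complexity always the number of proximal steps\\ times the complexity of one dual problem?}
\end{center}

We prove that it is, for all the noise models defined in Section~\ref{sec:prelim}. Let $\DD(L,\mu,\delta)$ be the number of queries needed to lower a strongly convex, respectively PL, function by $\delta$, starting from a point whose suboptimality lies between $2\delta$ and $8\delta$. With the criterion and gap of \cite{zhou2026}, the complexity $\NN$ of~\eqref{eq:problem} satisfies
\begin{equation}\label{eq:intro}
\NN(L,\mu,G,\eps)\ \asymp\ \frac{LG}{\eps^2}\cdot\DD\Big(L,\mu,\frac{\eps^2}{L}\Big),
\end{equation}
up to absolute constants in front of $\DD$ and in its arguments. The noise may be biased and may have no finite moments. The theorem holds whether or not the value of $\DD$ is known.

\paragraph{Why the two costs multiply.}
Let $g$ be any hard minimization instance. We let the dual player minimize a smoothed version of
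\[
\max\{g(y),\ell(x)\},
\]
and think of $\ell(x)$ as a water level set by the primal player. While the water is above $g(0)$, the function is flat near the origin and $g$ is invisible. Once the water has been drained below $g(0)-\delta$, the function $g$ is visible. The level itself can then be observed only from a point where $g(y)\le g(0)-\delta$. We store a secret primal direction in the gradient of this low level, and that direction drains the next copy. An algorithm must therefore solve the copies one after another. Each copy uses $O(\delta)$ of the gap, so there is room for $\Omega(G/\delta)$ of them.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{A black-box lower bound.} Every lower bound on $\DD$ yields a minimax lower bound that is larger by a factor $\Omega(LG/\eps^2)$. This holds for all randomized algorithms, even with exact function values and an exact primal proximal oracle.
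\item \textbf{A converse without logarithms.} In the same oracle model, every algorithm for the minimization problem yields a minimax algorithm that runs it $O(LG/\eps^2)$ times.
\item \textbf{Explicit rates.} We determine the NC-SC and NC-PL complexities in this model under a $p$th moment bound, $1<p\le2$. For $p=2$, the stochastic term is linear in $\kappa$ under strong concavity and quadratic in $\kappa$ under PL. The latter matches the leading term of Smoothed-AGDA \cite{yang2022}. We also extend the NC-C bound $\Omega(\eps^{-6})$ of \cite{wgy2026} from zero-respecting to randomized algorithms.
\end{itemize}

Section~\ref{sec:prelim} defines the two complexities, and Section~\ref{sec:related} discusses earlier work. The results appear in Section~\ref{sec:results}. Sections~\ref{sec:construction} and~\ref{sec:upper} prove the two halves of~\eqref{eq:intro}. The appendices contain derivative estimates and the evaluation of $\DD$.

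\section{Preliminaries}\label{sec:prelim}

Vector norms are Euclidean, matrix norms are spectral, and $(t)_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Hidden constants are absolute, except that they may depend on $p$ in statements about $p$th moments. Our functions have locally Lipschitz gradients. A Hessian bound is shorthand for a bound on these local Lipschitz constants. Oracles and algorithms are measurable.

\subsection{Function classes}

Let $\G_\SC(L,\mu)$ consist of the $L$-smooth, $\mu$-strongly convex functions on Euclidean spaces. Let $\G_\PL(L,\mu)\supseteq\G_\SC(L,\mu)$ consist of the $L$-smooth functions that have a nonempty bounded set of minimizers and satisfy
\[
\norm{\nabla g(v)}^2\ge2\mu\,(g(v)-\min g)\qquad\text{for all }v.
\]
The symbol $\star$ stands for either $\SC$ or $\PL$. Members of both classes satisfy
\begin{equation}\label{eq:growth}
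\frac\mu2\dist(v,\argmin g)^2\le g(v)-\min g,
\qquad
\norm{\nabla g(v)}^2\le2L\,(g(v)-\min g).
\end{equation}
The first inequality is \cite[Theorem~2]{karimi2016}. The second follows by taking one gradient step.

The class $\M_\star(L,\mu,G)$ consists of the jointly $L$-smooth functions $f$ on $\R^{d_x}\times\R^{d_y}$ such that:
\begin{enumerate}[label=(\roman*)]
\item $-f(x,\cdot)\in\G_\star(L,\mu)$ for every $x$;
\item the sets $\argmax f(x,\cdot)$ have uniformly bounded diameter;
\item $G_0:=\max_yf(0,y)-\inf_xf(x,0)\le G$.
\end{enumerate}
Condition (ii) is automatic when $\star=\SC$. Condition (iii) implies $\Phi(0)-\inf\Phi\le G$, so our lower bounds also hold under a primal-gap budget.

\subsection{Noise models and oracles}

\begin{definition}[Noise model]
A noise model $\Ncal$ is a nonempty collection of laws of random vectors in Euclidean spaces with the following property. If the law of $\zeta$ is in $\Ncal$ and $A$ is a matrix with $\norm A\le1$, then the law of $A\zeta$ is in $\Ncal$.
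\end{definition}

Examples include zero noise, bounded deterministic errors, symmetric noise with a bounded median norm, and any prescribed tail bound on $\norm\zeta$. Our main example is
\[
\Ncal_{p,\sigma}=\{\zeta:\ \E\zeta=0,\ \E\norm\zeta^p\le\sigma^p\},
\qquad 1<p\le2,\qquad q:=\frac p{p-1}.
\]

\begin{definition}[Oracles]\label{def:oracle}
An $\Ncal$-oracle for $g$ answers a query $v$ with $g(v)$ and $\nabla g(v)+\zeta$. An $\Ncal$-oracle for $f$ accepts two kinds of calls. A \emph{gradient call} at $(x,y)$ returns $f(x,y)$, $\nabla_xf(x,y)$, and $\nabla_yf(x,y)+\zeta$. A \emph{proximal call} at $(z,y)$ returns
\[
X(z,y):=\argmin_x\big\{f(x,y)+L\norm{x-z}^2\big\}.
\]
Each $\zeta$ is drawn with fresh randomness from a law in $\Ncal$ that may depend on the query point.
\end{definition}

Algorithms may be randomized and may query anywhere. They know the class parameters, the noise model, the dimensions, and a bound on the diameter of the relevant sets of optimizers. The complexities below are uniform over the dimensions and over this bound. They are infinite if no uniform budget exists.

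\subsection{The two complexities}

Since $\Phi$ is a maximum of $L$-weakly convex functions, it is $L$-weakly convex. With $\eta=1/(2L)$, its Moreau envelope is
\[
\Phi_\eta(z)=\min_x\big\{\Phi(x)+L\norm{x-z}^2\big\}.
\]
If $x^*(z)$ is the minimizer, then $\nabla\Phi_\eta(z)=2L(z-x^*(z))$. We write $\NN_\star(L,\mu,G,\eps)$ for the least number of calls that guarantees $\E\norm{\nabla\Phi_\eta(\hx)}\le\eps$ for every $f\in\M_\star(L,\mu,G)$ and every $\Ncal$-oracle.

\begin{definition}[Descent complexity]
A \emph{descent instance} with parameters $(L,\mu,\delta)$ is a function $g\in\G_\star(L,\mu)$, together with an $\Ncal$-oracle, such that
\[
g(0)=0,\qquad -8\delta\le\min g\le-2\delta.
\]
A query $v$ is \emph{successful} if $g(v)\le-\delta$. We write $\DD_\star(L,\mu,\delta)$ for the least $n$ such that an algorithm with $n$ queries makes a successful query with probability at least $1/2$ on every instance.
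\end{definition}

Always $\DD_\star\ge1$. It is nondecreasing in $L$ and nonincreasing in $\mu$. It is also nonincreasing in $\delta$. Indeed, for $t\ge1$, replacing $g$ by $g(t\,\cdot)/t^2$ preserves $L$ and $\mu$, divides $\delta$ by $t^2$, and divides the noise by $t$.

\section{Related Work}\label{sec:related}

\paragraph{Algorithms.}
Inexact proximal-point methods give the $\sqrt\kappa$ dependence for deterministic NC-SC problems, up to logarithms \cite{lin2020,zhang2021}. SAPD+ gives stochastic rates of order $\kappa\eps^{-4}$ for NC-SC and $\eps^{-6}$ for NC-C problems \cite{sapd}. Smoothed-AGDA has a leading stochastic term of order $\kappa^2\eps^{-4}$ for NC-PL problems \cite{yang2022}. Our upper bound uses a potential of the type introduced for smoothed gradient descent-ascent \cite{zxsl2020,yang2022}. We add a random choice of scale, which lets an arbitrary descent algorithm serve as the inner solver without a logarithmic loss.

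\paragraph{Lower bounds under strong concavity.}
The deterministic NC-SC bound is due to \cite{li2021,zhang2021}. The linear stochastic dependence on $\kappa$ was proved by Zhou \cite{zhou2026} and by Zhang, Wu, and Yang \cite{zwy2026}. Wu et al.\ \cite{wu2026fresh} treat arbitrary randomized algorithms under bounded variance. The NC-SC rate for $p=2$ is therefore not new. From \cite{zhou2026} we take the criterion, the gap, and the plan of forcing each primal link through the dual.

The closest earlier reduction is the quadratic lifting of \cite{zwy2026}. It transfers a hard \emph{nonconvex} minimization instance, which already contains the outer chain. Ours starts from a single inner problem and creates the factor $LG/\eps^2$. Nested zero-chains \cite{li2021,chen2026} also multiply an inner and an outer length, but they require the inner problem to be a zero-chain.

\paragraph{Concave and PL duals.}
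Wu, Gu, and Yang \cite{wgy2026} prove NC-C lower bounds of order $\eps^{-3}$ and $\eps^{-6}$ for deterministic and stochastic zero-respecting algorithms. See also \cite{pzl2026} for the deterministic complexity. Pan and Li \cite{panli2026} prove a deterministic NC-PL lower bound. We know of no earlier stochastic NC-PL lower bound with the factor $\kappa^2$.

\paragraph{Techniques.}
Hiding random directions behind flat regions is standard \cite{ws2016,carmon2020}. Bernoulli concealment and smooth indicators of the active link come from Arjevani et al.\ \cite{arjevani2023}. The use of a nonconvex chain of length $\Theta(\kappa)$ as a hard PL function goes back to Yue, Fang, and Lin \cite{yue2023}.

\section{Main Results}\label{sec:results}

Throughout, $C$ is an absolute constant fixed in Section~\ref{sec:proof-lower}. It does not depend on the noise model.

\begin{theorem}[Product theorem]\label{thm:product}
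Let $\Ncal$ be any noise model, let $\star\in\{\SC,\PL\}$, and suppose that
\begin{equation}\label{eq:regime}
\kappa\ge C^2,\qquad \eps^2\le LG/C.
\end{equation}Then
\[
\frac{LG}{C\eps^2}\,\DD_\star\Big(\frac LC,\,C\mu,\,\frac{C\eps^2}L\Big)
\ \le\ \NN_\star(L,\mu,G,\eps)\ \le\
\frac{CLG}{\eps^2}\,\DD_\star\Big(2L,\,\mu,\,\frac{\eps^2}{CL}\Big).
\]
\end{theorem}

The lower half comes from the following more detailed statement.

\begin{theorem}[Black-box lifting]\label{thm:lower}
In the setting of Theorem~\ref{thm:product}, let $N$ be an integer with
\[
0\le N\le\frac{LG}{C\eps^2}\,\DD_\star\Big(\frac LC,\,C\mu,\,\frac{C\eps^2}L\Big).
\]
There are dimensions and a diameter bound with the following property. For every randomized algorithm making $N$ calls, there are $f\in\M_\star(L,\mu,G)$ and an $\Ncal$-oracle such that
\[
\E\norm{\nabla\Phi_\eta(\hx)}>\eps
\qquad\text{and}\qquad
\E\norm{\nabla\Phi(\hx)}>\eps.
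\]
When $\star=\SC$, the maximizer satisfies $\norm{y^*(x)}\le C\eps/\sqrt{L\mu}$ for every $x$.
\end{theorem}

To obtain explicit rates, we now only need to study minimization. Appendix~\ref{app:descent} proves the next proposition with standard techniques.

\begin{proposition}[Descent under a moment bound]\label{prop:descent}
For $\Ncal=\Ncal_{p,\sigma}$, $\sigma\ge0$, and $\gamma=\sqrt{\mu\delta}$,
\[
\DD_\SC(L,\mu,\delta)=\Theta\big(\sqrt\kappa+(\sigma/\gamma)^q\big),
\qquad
\DD_\PL(L,\mu,\delta)=\Theta\big(\kappa+\kappa(\sigma/\gamma)^q\big).
\]
\end{proposition}

\begin{corollary}[Explicit rates]\label{cor:rates}
For $\Ncal=\Ncal_{p,\sigma}$ and every $\sigma\ge0$, the first two rows of Table~\ref{tab:rates} hold under~\eqref{eq:regime}. The third row holds for jointly $L$-smooth problems with $G_0\le G$ that are concave on a dual ball of radius $D$, provided that $\eps\le LD/C^2$ and $\eps^2\le LG/C$.
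\end{corollary}

\begin{table}[htbp]
\centering
\caption{Complexity for arbitrary randomized algorithms with the oracle of Definition~\ref{def:oracle}. Here $q=p/(p-1)$, so bounded variance corresponds to $q=2$.}\label{tab:rates}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Class & Complexity divided by $LG/\eps^2$ & Closest earlier lower bounds\\
\midrule
NC-SC & $\Theta\big(\sqrt\kappa+(\sqrt\kappa\,\sigma/\eps)^q\big)$ & $q=2$ \cite{zhou2026,zwy2026,wu2026fresh}\\[3pt]
NC-PL & $\Theta\big(\kappa+\kappa(\sqrt\kappa\,\sigma/\eps)^q\big)$ & $\sigma=0$ \cite{panli2026}\\[3pt]
NC-C & $\Omega\big(LD/\eps+(LD\sigma/\eps^2)^q\big)$ & $q=2$, zero-respecting \cite{wgy2026}\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
Insert Proposition~\ref{prop:descent} into Theorem~\ref{thm:product}. On both sides, $\gamma=\Theta(\eps/\sqrt\kappa)$. For the third row, apply Theorem~\ref{thm:lower} with $\star=\SC$ and $\mu=C^2\eps^2/(LD^2)$. All maximizers lie in the ball of radius $D$, so restricting $y$ to that ball changes neither $\Phi$ nor $G_0$. Finally, $\sqrt\kappa=LD/(C\eps)$.
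\end{proof}

For bounded variance, the second row reads
\[
\NN_\PL=\Theta\Big(\frac{\kappa LG}{\eps^2}+\frac{\kappa^2LG\sigma^2}{\eps^4}\Big).
\]
Thus weakening strong concavity to the PL inequality costs a full factor $\kappa$ in the stochastic term. For $q=2$, the stochastic terms in all three rows agree with the leading terms of SAPD+ and Smoothed-AGDA, which use only noisy gradients. The additional exact information in Definition~\ref{def:oracle} therefore does not improve those terms.

\section{The Flooded Chain}\label{sec:construction}

The proof of Theorem~\ref{thm:lower} has four steps. We build a primal landscape with $T$ secret directions, attach one descent instance to each direction, show that unreached links cannot be observed, and simulate the minimax algorithm by descent algorithms.

Until Section~\ref{sec:proof-lower}, descent instances have the normalized parameters $(1,\nu,1)$ with $0<\nu\le1$. They live on $\R^d$, and their sets of minimizers have diameter at most $R$. The variables $x=(x_1,\dots,x_T)$ and $y=(y_1,\dots,y_T)$ consist of blocks in $\R^m$, where $m\ge d$ will be large.

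\subsection{Step 1: A landscape that requires every secret direction}

Let $\rho(t)=3t^2-2t^3$ on $[0,1]$, with $\rho=0$ to the left and $\rho=1$ to the right. Given unit vectors $u_1,\dots,u_T\in\R^m$, put
\[
r_i=\norm{x_i-u_i}^2,\qquad h_i=(\norm{x_i}-1)_+,\qquad
\theta_i=\rho(4r_i-1),\qquad \chi_i=\theta_i-\sum_{j<i}\theta_j.
\]
Thus $\chi_i=1$ when block $i$ is far from $u_i$ and every earlier block is close to its target. Define
\begin{align}
P(x)&=\sum_{i=1}^T\big(100H(r_i)+h_i^2\big),
\qquad H(r)=\int_0^r\big(1-\rho(4t-2)\big)\,\mathrm dt,\label{eq:P}\\
\ell_i(x)&=1-\tfrac52\,\rho(4\chi_i-2)-\tfrac14\,\rho(4\chi_i-3)\,\rho(r_i/16).\label{eq:level}
\end{align}
We have $H(r)=5/8$ for $r\ge3/4$. The levels $\ell_i$ lie in $[-7/4,1]$, and the last term of~\eqref{eq:level} is nonzero only if $\ell_i\le-3/2$.

\begin{lemma}[The primal landscape]\label{lem:chain}
The following statements hold with constants independent of $T$ and $m$.
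\begin{enumerate}[label=(\alph*)]
\item $P$ is $O(1)$-smooth, and each $\ell_i$ is $O(1)$-Lipschitz and $O(1)$-smooth. At each point at most one level is below $1$. Near each point at most two levels are nonconstant.
\item Let $V_1,\dots,V_T$ be continuously differentiable with $1/2\le V_i'\le1$ on $[-7/4,1]$, and let
\[
F=P+\sum_{i=1}^T\big(1-V_i(\ell_i)\big).
\]
Then $\norm{\nabla F(x)}\ge10^{-3}$ unless $r_i<1/4$ for all $i$.
\item If $V_i(\ell)=\ell$ for all $i$, then $F$ satisfies the PL inequality with modulus $\Omega(1/T)$. Its minimum is $0$ and is attained only at $(u_1,\dots,u_T)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chain}.

\subsection{Step 2: Turning a descent instance into a link}

We use two smoothed maxima. The first implements the water level:
\[
S(\ell,t)=\ell+\phi(t-\ell),\qquad
\phi(s)=\begin{cases}0,&s\le0,\\ s^2,&0\le s\le1/2,\\ s-1/4,&s\ge1/2.\end{cases}
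\]
It satisfies $\max\{\ell,t-1/4\}\le S\le\max\{\ell,t\}$ and
\begin{equation}\label{eq:S}
S(\ell,t)=\ell\quad\text{if }t\le\ell,
\qquad
S(\ell,t)=t-1/4\quad\text{if }t\ge\ell+1/2.
\end{equation}
The second will prevent very large dual queries from exposing a hidden link. For $a>0$ and $b\ge0$, let
\begin{equation}\label{eq:M}
M(a,b)=\begin{cases}a,&b\le a,\\ a+(b-a)^2/(3a),&a\le b\le2a,\\ 2b/3,&b\ge2a.\end{cases}
\end{equation}
Both $S$ and $M$ are continuously differentiable and convex, with partial derivatives in $[0,1]$.

Let $g$ be a normalized instance, and let $U\in\R^{m\times d}$ have orthonormal columns. Put $K=9+\nu(R+4/\sqrt\nu)^2$. Set $\tau=\nu/64$ if $\star=\SC$, and $\tau=0$ if $\star=\PL$. For $\ell\in[-2,1]$ and $y\in\R^m$, define the \emph{link}
\begin{equation}\label{eq:link}
\Lambda(\ell,y)=M(a,b)-K+\frac\tau2\norm y^2,
\qquad a=K+S\big(\ell,g(U^\top y)\big),
\qquad b=\frac\nu{32}\norm y^2.
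\end{equation}

\begin{lemma}[Properties of a link]\label{lem:link}
The link has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\Lambda$ is jointly $O(1)$-smooth, and $0\le\partial_\ell\Lambda\le1$. This also holds with $g$ replaced by $0$.
\item For $\ell\in[-7/4,1]$, the function $\Lambda(\ell,\cdot)$ lies in $\G_\star(O(1),\nu/288)$. Its minimizers satisfy $\norm y^2\le32(K+1)/\nu$.
\item The function $V(\ell)=\min_y\Lambda(\ell,y)$ is continuously differentiable. It satisfies $V(\ell)\ge\ell$, $V(1)=1$, and $1/2\le V'\le1$ on $[-7/4,1]$.
\item If $\star=\SC$, the minimizer has norm at most $4/\sqrt\nu$, and it is $0$ when $\ell=1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:link}. Given instances $(g_i,\Ocal_i)$ and matrices $U_i$, let $\Lambda_i$ be the corresponding links. Our objective is
\begin{equation}\label{eq:f}
f(x,y)=P(x)+\sum_{i=1}^T\big(1-\Lambda_i(\ell_i(x),y_i)\big).
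\end{equation}
For $1\le i\le T+1$, define the \emph{truncation} $f^{[i]}$ by making two substitutions in this formula: the constant $1$ for every $r_j$ with $j\ge i$, and the zero function for every $g_j$ with $j>i$. Thus $f^{[i]}$ involves only $u_1,\dots,u_{i-1}$ and $(g_j,U_j)_{j\le i}$, and $f^{[T+1]}=f$.

\begin{lemma}[Membership in the class]\label{lem:class}
There is an absolute constant $C_1\ge1$ such that every $f^{[i]}$ is $C_1$-smooth and $f\in\M_\star(C_1,\nu/288,66T)$. With $\eta=1/(2C_1)$,
\begin{equation}\label{eq:nonstationary}
\norm{x_T-u_T}^2\ge3/4
\quad\Longrightarrow\quad
\min\big\{\norm{\nabla\Phi(x)},\norm{\nabla\Phi_\eta(x)}\big\}\ge10^{-3}.
\end{equation}
If $\star=\SC$, then $\norm{y^*(x)}\le4/\sqrt\nu$ for all $x$.
\end{lemma}

\begin{proof}
The sum of the links is separable in the pairs $(\ell_i,y_i)$, so it is $O(1)$-smooth in these variables. By Lemma~\ref{lem:chain}(a), the Jacobian of $x\mapsto(\ell_i(x))_i$ and the matrix $\sum_i\partial_\ell\Lambda_i\,\nabla^2\ell_i$ have norm $O(1)$. The chain rule gives joint smoothness. Freezing some of the $r_j$ only removes terms from the estimates, so the truncations are smooth as well.

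Strong convexity and the PL inequality pass to separable sums with the same modulus. Lemma~\ref{lem:link}(b) therefore gives conditions (i) and (ii), with a diameter bound that depends only on $T$, $R$, and $\nu$.

The primal function is the function $F$ of Lemma~\ref{lem:chain}(b). We have $\Phi(0)\le62.5T+11/4\le66T$. Also $\Lambda_i(\ell,0)=S(\ell,0)\le1$, so $f(x,0)\ge0$. Hence $G_0\le66T$.

Lemma~\ref{lem:chain}(b) gives the bound on $\nabla\Phi$ in~\eqref{eq:nonstationary}. Let $x^*$ be the proximal point of $x$. If $\norm{x^*_T-u_T}\ge1/2$, then $\norm{\nabla\Phi_\eta(x)}=\norm{\nabla\Phi(x^*)}\ge10^{-3}$. Otherwise $\norm{x-x^*}\ge\sqrt{3/4}-1/2>1/3$, and $\norm{\nabla\Phi_\eta(x)}\ge2C_1/3$.

The last claim follows from Lemma~\ref{lem:link}(d), because at most one level is below $1$.
\end{proof}

\subsection{Step 3: Hiding the unreached links}

The dual gradient has the form
\[
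\nabla_{y_j}f=-w_jU_j\nabla g_j(U_j^\top y_j)-\Big(\frac\nu{16}\partial_bM+\tau\Big)y_j,
\qquad
w_j=\partial_aM\cdot\phi'\big(g_j(U_j^\top y_j)-\ell_j\big)\in[0,1],
\]
where $M$ is evaluated at the arguments of link $j$. We define the oracle for $f$ as follows. It finds the largest $j$ with $w_j>0$ and replaces $\nabla g_j(U_j^\top y_j)$ by the noisy gradient returned by $\Ocal_j$. Everything else is exact. If all weights vanish, it adds no noise.

The resulting noise is the noise of $\Ocal_j$, multiplied by $-w_jU_j$ and placed in block $j$. This is a linear contraction, so we have defined an $\Ncal$-oracle. The same rule defines an oracle for each truncation.

By~\eqref{eq:growth}, $\norm{\nabla g_j(0)}\le4$. Consequently, for $\alpha>0$,
\begin{equation}\label{eq:omega}
\norm{U_j^\top y_j}\le\alpha\norm{y_j}
\quad\Longrightarrow\quad
|g_j(U_j^\top y_j)|\le\omega(\norm{y_j}),
\qquad \omega(t):=4\alpha t+\frac{\alpha^2t^2}2.
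\end{equation}
Fix $\alpha\in(0,1/4]$, depending only on $\nu$ and $K$, such that every $t\ge0$ satisfies
\begin{equation}\label{eq:dichotomy}
\omega(t)<1
\qquad\text{or}\qquad
\frac{\nu t^2}{32}>2\big(K+1+\omega(t)\big).
\end{equation}
To see that this is possible, first require $\alpha^2\le\nu/64$. The second alternative then holds for all $t\ge t_0(\nu,K)$. Now decrease $\alpha$ until $\omega(t_0)<1$.

We say that $y$ \emph{solves link $i$} if
\[
g_i(U_i^\top y_i)\le-1
\qquad\text{and}\qquad
\frac\nu{32}\norm{y_i}^2\le2(K+1).
\]
By~\eqref{eq:omega} and~\eqref{eq:dichotomy}, this cannot happen when $\norm{U_i^\top y_i}\le\alpha\norm{y_i}$.

\begin{lemma}[Locality]\label{lem:local}
Let $i\le T$. Suppose that $y$ does not solve link $i$ and that
\[
|\ip{u_j}{x_j}|\le\alpha\norm{x_j}\quad(j\ge i),
\qquad
\norm{U_j^\top y_j}\le\alpha\norm{y_j}\quad(j>i).
\]
Then $f=f^{[i]}$ near $(x,y)$, and the two functions have the same weights $w_j$ at $(x,y)$.
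\end{lemma}

\begin{proof}
For $j\ge i$ we have $r_j\ge1-\alpha^2>3/4$. Near $x$, therefore, $H(r_j)=H(1)$ and $\theta_j=1$. The truncation leaves $P$, every $\chi_j$, and the links $j<i$ unchanged.

For $j>i$, both functions have $\chi_j\le0$ and $\ell_j=1$. Apply~\eqref{eq:dichotomy} with $t=\norm{y_j}$. Under the first alternative, both functions have $S=1$ and $\phi'=0$ nearby. Under the second, both have $b>2a$, so $M=2b/3$ nearby. In either case the links agree and $w_j=0$.

It remains to compare link $i$. If its two levels differ, both are at most $-3/2$. If $g_i(U_i^\top y_i)>-1$, then~\eqref{eq:S} shows that this difference affects neither $S$ nor $\phi'$ nearby. If $g_i(U_i^\top y_i)\le-1$, then $b>2(K+1)\ge2a$, because $y$ does not solve the link. Again $M=2b/3$ nearby and $w_i=0$ for both functions.
\end{proof}

\subsection{Step 4: Simulating the algorithm}

Fix a minimax algorithm with $N$ calls. Draw all $u_i$ and $U_i$ independently and uniformly. The \emph{staged run} of the algorithm keeps a counter $i$, initially $1$. It handles a call with dual point $y$ as follows.
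\begin{enumerate}
\item If $i\le T$, query $\Ocal_i$ at $U_i^\top y_i$. If $y$ solves link $i$, increase $i$ by one and repeat this item.
\item Answer as the oracle for $f^{[i]}$ would, using the response just received from $\Ocal_i$ when $i\le T$.
\end{enumerate}

While the counter equals $i$, the run needs no access to $g_i$ other than these queries. Indeed, the exact value $g_i(U_i^\top y_i)$ determines the whole function $f^{[i]}(\cdot,y)$ and all weights, once the earlier links are known. The gradient of $g_i$ enters only if $w_i>0$, and in that case the oracle uses its noisy version. Thus, for fixed earlier instances, the run up to the end of stage $i$ is a randomized descent algorithm for $(g_i,\Ocal_i)$. It does not involve the later instances.

\begin{lemma}[Coupling]\label{lem:coupling}
Fix any $T$ instances. There is an event of probability at least $1-2(N+1)Td/(m\alpha^2)$ on which:
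\begin{enumerate}[label=(\roman*)]
\item the staged run coincides with the run on $f$;
\item each call produces at most two queries in item 1;
\item if the final counter is at most $T$, then $\norm{\hx_T-u_T}^2\ge3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the two runs the same algorithmic randomness. Also give them the same independent oracle seed for each pair of a call and a link. The \emph{primal point} of a call is its query $x$ for a gradient call, and its answer for a proximal call. We require three conditions in the staged run.
\begin{itemize}
\item Each dual point satisfies $\norm{U_j^\top y_j}\le\alpha\norm{y_j}$ for all $j$ larger than the counter at the start of its call.
\item Each primal point satisfies $|\ip{u_j}{x_j}|\le\alpha\norm{x_j}$ for all $j$ at least the counter at the end of its call.
\item The output satisfies the latter inequality for all $j$ at least the final counter.
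\end{itemize}
The staged run does not use $U_j$ before the counter reaches $j$. It does not use $u_j$ before the counter reaches $j+1$. Each inequality therefore concerns a vector chosen independently of the random object being tested. For fixed $v$,
\[
\E\norm{U_j^\top v}^2=\frac dm\norm v^2,
\qquad
\E\ip{u_j}v^2=\frac1m\norm v^2.
\]
Markov's inequality and a union bound give the stated probability.

On this event, a dual point cannot solve a link beyond the counter at the start of its call. This proves (ii). The third condition gives (iii).

For (i), use induction on the calls. Lemma~\ref{lem:local} shows that gradient calls receive the same answers. For a proximal call, it shows that the staged answer is a stationary point of $f(\cdot,y)+C_1\norm{\cdot-z}^2$. This function is strongly convex, so the staged answer is the true one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

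\begin{proof}
Set $C=1056\cdot5000^2C_1$ and
\[
L_0=\frac L{C_1},\qquad \mu_0=288\mu,\qquad \nu=\frac{\mu_0}{L_0},\qquad
\delta=\frac{(5000\eps)^2}{L_0},\qquad T=\Big\lfloor\frac G{66\delta}\Big\rfloor.
\]
By~\eqref{eq:regime}, $\nu\le1$ and $T\ge G/(132\delta)=8LG/(C\eps^2)$.

Measure lengths in units of $\sqrt{\delta/L_0}$ and function values in units of $\delta$. Descent instances with parameters $(L_0,\mu_0,\delta)$ become normalized instances. The functions of Lemma~\ref{lem:class} correspond to members of $\M_\star(L,\mu,G)$, with the correct proximal and envelope parameters. All gradients and noise vectors are measured in units of $\sqrt{L_0\delta}=5000\eps$. The rescaled noise laws again form a noise model.

By the monotonicity of $\DD_\star$, there is an integer $0\le n<\DD_\star(L_0,\mu_0,\delta)$ with
\[
N\le T(n+1)/8.
\]
By the definition of $\DD_\star$, there are $d$ and $R$ such that every $n$-query descent algorithm fails with probability more than $1/2$ on some instance of that dimension and diameter. Choose $m$ so that the event of Lemma~\ref{lem:coupling} has probability at least $11/12$. The dimensions and the diameter bound are now fixed. Take any minimax algorithm for them.

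We choose the instances in order. Once $(g_j,\Ocal_j)_{j<i}$ are fixed, stage $i$ defines a descent algorithm. Stop this algorithm after $n$ queries, and pad it with queries at $0$ if it makes fewer. Choose $(g_i,\Ocal_i)$ so that it fails with probability more than $1/2$.

Let $n_i$ count the queries to $\Ocal_i$ in item 1, up to and including the one that ends stage $i$. Put $n_i=\infty$ if that stage is never completed. A query that ends the stage is successful, and later choices of instances do not affect the law of $n_i$. Hence $\Prob(n_i>n)\ge1/2$ for every $i$. For $Z=|\{i:n_i>n\}|$, we obtain
\[
\frac T2\le\E Z\le\frac T4+\frac{3T}4\,\Prob(Z>T/4).
\]
Thus $Z>T/4$ and the coupling event hold together with probability at least $1/3-1/12=1/4$.

On this intersection the run cannot complete all stages, since that would give
\[
2N\ge\sum_{i=1}^Tn_i>\frac{T(n+1)}4.
\]
Lemma~\ref{lem:coupling} and~\eqref{eq:nonstationary} show that both gradient norms at the output are then at least $10^{-3}$, which is $5\eps$ in the original units. The expectation of their minimum is at least $5\eps/4$. Some fixed choice of $(u_i,U_i)_{i\le T}$ attains this bound.

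Finally, when $\star=\SC$, Lemma~\ref{lem:class} gives $\norm{y^*(x)}\le4\sqrt{\delta/\mu_0}\le C\eps/\sqrt{L\mu}$ in the original units.
\end{proof}

\section{Matching the Lower Bound}\label{sec:upper}

We now turn an arbitrary descent algorithm into a minimax algorithm. The obstacle is that the current dual error is unknown and may be much larger than $\delta$. We guess its scale at random. The expected dual progress is then proportional to the square root of the error, which is enough to pay for the inaccuracy of a short primal step.

\subsection{The dual of a proximal step}

For $f\in\M_\star(L,\mu,G)$, define
\[
\psi_z(y)=\min_x\big\{f(x,y)+L\norm{x-z}^2\big\},
\qquad
E(z,y)=\Phi_\eta(z)-\psi_z(y)\ge0.
\]

\begin{lemma}[Proximal dual]\label{lem:dual}
We have $-\psi_z\in\G_\star(2L,\mu)$ and $\max\psi_z=\Phi_\eta(z)$. Every maximizer of $\psi_z$ maximizes $f(x^*(z),\cdot)$. The functions $\Phi_\eta$ and $z\mapsto\psi_z(y)$ are $6L$-smooth, and
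\begin{equation}\label{eq:error}
\norm{\nabla_z\psi_z(y)-\nabla\Phi_\eta(z)}^2\le8L\,E(z,y).
\end{equation}
\end{lemma}

\begin{proof}
The objective defining $X=X(z,y)$ is $L$-strongly convex. Its optimality condition shows that $X$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. Likewise, $x^*=x^*(z)$ is $2$-Lipschitz. Danskin's formula gives
\[
\nabla_y\psi_z(y)=\nabla_yf(X,y),\qquad \nabla_z\psi_z(y)=2L(z-X),
\]
and the smoothness claims follow.

The PL inequality for $-f(X,\cdot)$ gives
\[
\norm{\nabla_y\psi_z(y)}^2\ge2\mu\big(\Phi(X)-f(X,y)\big)\ge2\mu E(z,y).
\]
Gradient ascent on $\psi_z$ with step $1/(2L)$ lowers $E$ by at least $\norm{\nabla_y\psi_z}^2/(4L)$ per step. Hence $E$ decreases geometrically, and the step lengths are summable. The limit point has $E=0$. This proves the formula for $\max\psi_z$ and the PL inequality for $-\psi_z$. If $\star=\SC$, then $\psi_z$ is a minimum of $\mu$-strongly concave functions and is itself $\mu$-strongly concave.

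Strong convexity in $x$ also yields
\[
\psi_z(y)+\frac L2\norm{x^*-X}^2\le f(x^*,y)+L\norm{x^*-z}^2\le\Phi_\eta(z).
\]
This proves~\eqref{eq:error}. If $E(z,y)=0$, the last inequality is an equality, so $y$ maximizes $f(x^*,\cdot)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{proof}
\textbf{Lower bound.} This is contained in Theorem~\ref{thm:lower}.

\textbf{Upper bound.} Put
\[
\delta=\frac{\eps^2}{729L},\qquad s=\frac1{108}\sqrt{\frac\delta L},\qquad
N_0=\Big\lceil\frac{4G}{s\eps}\Big\rceil,\qquad n=\DD_\star(2L,\mu,\delta).
\]
We may assume $n<\infty$. Start at $(z,y)=(0,0)$ and perform $N_0$ rounds of the following procedure.
\begin{enumerate}
\item Draw an integer $J\ge0$ with $\Prob(J=j)=2^{-j-1}$. Run the $n$-query descent algorithm on
\[
g(v)=4^{-J}\big(\psi_z(y)-\psi_z(y+2^Jv)\big).
\]
Let $y'$ have the largest value of $\psi_z$ among $y$ and the evaluated points $y+2^Jv$.
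\item Let $k=2L(z-X(z,y'))$. Move to $(z-sk/\norm k,\ y')$. If $k=0$, use any unit vector in place of $k/\norm k$.
\end{enumerate}
Output the value of $z$ at the start of a uniformly random round.

A query to $g$ costs one proximal call and one gradient call. Its noise is $-2^{-J}\zeta$, so this implements an $\Ncal$-oracle. Including the evaluation of $\psi_z(y)$, a round costs at most $2n+2\le4n$ calls. By Lemma~\ref{lem:dual}, $g\in\G_\star(2L,\mu)$, and its minimizers obey the known diameter bound.

Condition on the start of a round and write $E=E(z,y)$. If $E\ge2\delta$, there is $j\ge0$ with $2\delta\le4^{-j}E\le8\delta$. When $J=j$, the function $g$ is a valid descent instance. Item 1 never increases $E$, so its expected decrease is at least
\[
2^{-j-1}\cdot\frac12\cdot4^j\delta=\frac{2^j\delta}4\ge\frac{\sqrt{\delta E}}{12}.
\]
For every value of $E$, the expected decrease is therefore at least $(\sqrt{\delta E}-\sqrt2\,\delta)/12$.

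Consider the potential
\[
W(z,y)=\Phi_\eta(z)-\inf\Phi+E(z,y)\ge0.
\]
Both $\inf\Phi$ and $\psi_0(0)$ are at least $\inf_xf(x,0)$, so $W(0,0)\le2G$. The function $W$ is $18L$-smooth in $z$, and $\nabla_zW(z,y')=2\nabla\Phi_\eta(z)-k$. By~\eqref{eq:error},
\[
\ip{\nabla_zW(z,y')}{\frac k{\norm k}}
\ge\norm{\nabla\Phi_\eta(z)}-3\norm{k-\nabla\Phi_\eta(z)}
\ge\norm{\nabla\Phi_\eta(z)}-9\sqrt{LE}.
\]
The expected change of $W$ in one round is thus at most
\[
-\frac{\sqrt{\delta E}-\sqrt2\,\delta}{12}-s\norm{\nabla\Phi_\eta(z)}+9s\sqrt{LE}+9Ls^2
\ \le\ -s\norm{\nabla\Phi_\eta(z)}+\frac\delta8.
\]
The terms containing $E$ cancel by the choice of $s$. Summing over the rounds gives
\[
\E\norm{\nabla\Phi_\eta(\hx)}\le\frac{2G}{sN_0}+\frac\delta{8s}\le\frac\eps2+\frac\eps2.
\]
The total number of calls is at most $4nN_0\le CLGn/\eps^2$. Since $\delta\ge\eps^2/(CL)$, the monotonicity of $\DD_\star$ completes the proof.
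\end{proof}

\section{Conclusion}\label{sec:conclusion}

With fresh noise and unrestricted dimension, a nonconvex minimax problem costs as much as $\Theta(LG/\eps^2)$ successive dual descent problems. This reduces the complexity question, for every noise model, to a question about minimization. It accounts for the known NC-SC and NC-C rates and determines the stochastic NC-PL rate.

The result has three limitations. The general upper bound uses exact values and primal proximal points, although the lower bounds hold without them. The reduction enlarges the dimension, so it does not address problems of fixed dimension. Finally, the theorem does not cover sample reuse. Variance reduction can share work between proximal steps, and different rates hold under averaged smoothness and for finite sums \cite{zwy2026,zhou2026finite}.

\appendix

\section{Properties of the Primal Landscape}\label{app:chain}

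\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use $0\le\rho'\le3/2$, $|\rho''|\le6$, and $(\rho')^2\le12\rho$.

\emph{Part (a).} The functions $H(r_i)$, $\theta_i$, and $\rho(r_i/16)$ depend on one block and are constant for $r_i\ge16$. Their first two derivatives are therefore $O(1)$. The function $h_i^2$ is a squared distance to a convex set, so it is $2$-smooth. This proves the claim about $P$.

If $\chi_i>1/2$, then $\theta_i>1/2$, and so $\chi_j<1/2$ for all $j>i$. Thus at most one level is below $1$. Similarly, at most two indices have $\chi_i\ge1/2$, and all other levels are locally constant.

The Hessian of $\chi_i$ is block diagonal with bounded blocks. Where $\chi_i\ge1/2$, we have $\sum_{j\le i}\theta_j\le3/2$, and hence
\[
\norm{\nabla\chi_i}^2=\sum_{j\le i}64\,r_j\,\rho'(4r_j-1)^2\le384\sum_{j\le i}\theta_j\le576.
\]
The chain rule now bounds the first two derivatives of $\ell_i$.

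\emph{Part (b).} Write $F=\tilde F(r_1,\dots,r_T)+\sum_jh_j^2$. We have $|\partial\ell_i/\partial\chi_i|\le15$, and this derivative is nonzero for at most one $i$. Also $|\partial\chi_i/\partial r_j|\le6$, and this derivative vanishes unless $r_j\in[1/4,1/2]$. On that interval $H'=1$. Since $100-15\cdot6=10$,
\[
\frac{\partial\tilde F}{\partial r_j}\ge10H'(r_j)+\frac1{128}\,\rho(4\chi_j-3)\,\rho'(r_j/16)\ge0.
\]
Because $u_j$ lies in the unit ball, $\ip{\nabla_{x_j}h_j^2}{x_j-u_j}\ge2h_j^2$. Taking the inner product of $\nabla_{x_j}F$ with $x_j-u_j$ gives
\begin{equation}\label{eq:radial}
\sqrt{r_j}\,\norm{\nabla_{x_j}F}\ge2r_j\frac{\partial\tilde F}{\partial r_j}+2h_j^2.
\end{equation}
In particular, since $\sqrt{r_j}\le h_j+2$,
\begin{equation}\label{eq:far}
h_j\ge1\quad\Longrightarrow\quad\norm{\nabla_{x_j}F}\ge\tfrac23h_j.
\end{equation}

Suppose that some $r_j\ge1/4$, and let $i$ be the first such index. If $r_i\le1/2$, then~\eqref{eq:radial} gives $\norm{\nabla F}\ge10$. If $h_i\ge1$, use~\eqref{eq:far}. In the remaining case, $1/2<r_i\le9$ and $\chi_i=1$. Then $\rho'(r_i/16)\ge\rho'(1/32)>0.18$, and~\eqref{eq:radial} gives
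\[
\norm{\nabla F}\ge\sqrt2\cdot\frac{0.18}{128}>10^{-3}.
\]

\emph{Part (c).} We have $F\ge100\sum_jH(r_j)$ and $F(u_1,\dots,u_T)=0$, which identifies the minimizer. If all $r_j<1/4$, then $F=\sum_j(100r_j+h_j^2)\le101\sum_jr_j$, while~\eqref{eq:radial} gives $\norm{\nabla F}^2\ge400\sum_jr_j$. Otherwise, \eqref{eq:far} and part (b) give
\[
F\le67T+\sum_{j:\,h_j\ge1}h_j^2\le\Big(67\cdot10^6\,T+\frac94\Big)\norm{\nabla F}^2.\qedhere
\]
\end{proof}

\section{Verification of a Link}\label{app:link}

We first record a property of $M$. With $t=b/a\in[1,2]$,
\[
\partial_aM=\frac{4-t^2}3,\qquad \partial_bM=\frac{2(t-1)}3.
\]
If $a$ and $b$ are functions, the Hessian of $M(a,b)$ is
\begin{equation}\label{eq:hessM}
\partial_aM\,\nabla^2a+\partial_bM\,\nabla^2b
+\mathbf 1_{\{1<t<2\}}\,\frac2{3a}(\nabla b-t\nabla a)(\nabla b-t\nabla a)^\top.
\end{equation}
Hence $M(a,b)$ is $O(1)$-smooth whenever $a$ and $b$ are $O(1)$-smooth, $\norm{\nabla a}^2=O(a)$, and $\norm{\nabla b}^2=O(b)$.

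\begin{proof}[Proof of Lemma~\ref{lem:link}]
We abbreviate $g=g(U^\top y)$ and put $R_1=R+4/\sqrt\nu$. By~\eqref{eq:growth}, some minimizer $v^*$ of $g$ has norm at most $4/\sqrt\nu$, and all minimizers have norm at most $R_1$. The lower bounds on $S$ and the definition of $b$ give
\begin{equation}\label{eq:abounds}
a\ge g+8,\qquad a\ge7+\nu R_1^2,\qquad \norm{\nabla b}^2=\nu b/8.
\end{equation}
Since $M\ge a$, and since $b\le a$ at $y=Uv^*$,
\begin{equation}\label{eq:sandwich}
\Lambda(\ell,y)\ge\ell+\frac\tau2\norm y^2,
\qquad
\Lambda(\ell,Uv^*)=\ell+\frac\tau2\norm{v^*}^2,
\qquad
\Lambda(1,0)=1.
\end{equation}

\emph{Smoothness.} By~\eqref{eq:growth}, $\norm{\nabla g}^2\le2(g+8)$. The term $\phi''(g-\ell)$ is nonzero only where $g\le3/2$, and there $\norm{\nabla g}^2\le19$. Thus $a$ is $41$-smooth in $(\ell,y)$. Moreover, $\norm{\nabla a}^2\le1+2(g+8)\le3a$. Now~\eqref{eq:hessM} applies. Finally, $\partial_\ell\Lambda=\partial_aM\,(1-\phi')\in[0,1]$. These estimates also hold for $g=0$, which proves (a).

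\emph{The strongly convex case.} The functions $S$ and $M$ are convex and nondecreasing. Hence $\Lambda$ is jointly convex and is $\tau$-strongly convex in $y$. It follows that $V$ is convex. By Danskin's formula, it is continuously differentiable with $V'\le1$.

From~\eqref{eq:sandwich}, we get $\ell\le V(\ell)\le\ell+1/8$. The same display shows that the minimizer has $\frac\tau2\norm y^2\le1/8$, and that it is $0$ when $\ell=1$. For $\ell\ge-7/4$, convexity gives
\[
V'(\ell)\ge\frac{V(-7/4)-V(-2)}{1/4}\ge\frac12.
\]
This proves (b), (c), and (d).

\emph{The PL case.} Now $\tau=0$, so~\eqref{eq:sandwich} gives $V(\ell)=\ell$. We have
\[
\Lambda-\ell=\phi(g-\ell)+(M-a).
\]
At a minimizer both terms vanish, so $b\le a\le K+1$. It remains to prove the PL inequality.

Put $s=g-\ell$. Since $\ell\ge-7/4$, we have $g-\min g\ge s+1/4$. Directly from its definition, $\phi$ satisfies $\phi'(s)^2(s+1/4)\ge\phi(s)$. Therefore
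\[
\norm{\nabla_ya}^2=\phi'(s)^2\norm{\nabla g}^2\ge2\nu\,\phi(s).
\]
This settles the region $b\le a$.

Suppose that $b>a$. By~\eqref{eq:growth} and~\eqref{eq:abounds}, we have $\dist(U^\top y,\argmin g)\le\norm y/4$ and $R_1\le\norm y/4$. Hence $\norm{U^\top y}\le\norm y/2$. The vector $\nabla_ya$ lies in the range of $U$, while $\nabla b$ is parallel to $y$. The cosine of their angle is thus at most $1/2$ in absolute value, and
\[
\norm{\nabla_y\Lambda}^2\ge\frac12\Big[(\partial_aM)^2\,2\nu\phi(s)+(\partial_bM)^2\,\frac{\nu b}8\Big].
\]
If $b\le3a/2$, then $\partial_aM\ge1/2$ and $M-a=\frac34a(\partial_bM)^2\le b(\partial_bM)^2$. The right-hand side is then at least $\nu(\Lambda-\ell)/16$. If $b>3a/2$, then $\partial_bM\ge1/3$ and $\Lambda-\ell\le M\le b$. The right-hand side is then at least $\nu(\Lambda-\ell)/144$. This is the PL inequality with modulus $\nu/288$.
\end{proof}

\section{Descent Complexity under a Moment Bound}\label{app:descent}

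This appendix proves Proposition~\ref{prop:descent}. Recall that $\gamma=\sqrt{\mu\delta}$.

\subsection{Upper bounds}

\emph{PL functions.} As long as $g(v)>-\delta$, we have $\norm{\nabla g(v)}^2\ge2\gamma^2$. Let $\bar g=\nabla g(v)+\bar\zeta$ be the average of $B$ responses. For independent centered scalars, the von Bahr--Esseen inequality \cite{bahr1965} states that $\E|\sum_iZ_i|^p\le2\sum_i\E|Z_i|^p$. Apply it to inner products with a standard Gaussian vector and average over that vector. This gives
\[
\E\norm{\bar\zeta}^p\le2B^{1-p}\sigma^p.
\]
Thus $B=O(1+(\sigma/\gamma)^q)$ ensures $\norm{\bar\zeta}\le\gamma$ with probability at least $3/4$. Call such a trial good. In a good trial,
\[
g(v-\bar g/L)\le g(v)-\frac{\norm{\nabla g(v)}^2-\norm{\bar\zeta}^2}{2L}\le g(v)-\frac\delta{2\kappa}.
\]
Start at $0$, query each proposed point, and accept it only if its value is lower. Among $\lceil4\kappa\rceil$ trials, at least half are good with probability at least $1/2$, by Markov's inequality. A successful query has then been made.

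\emph{Strongly convex functions.} We use Lan's accelerated method \cite{lan2012}. A bounded domain lets one handle heavy tails without clipping, as observed in \cite{liu2025}. The minimizer $v^*$ lies in the ball of radius $D=4\sqrt{\delta/\mu}$. Let $\Pi$ be the projection onto this ball, let $\beta=4L+\sigma n^{1+1/p}/D$, and put $w_0=z_0=0$. For $t=1,\dots,n$, set $\lambda_t=2/(t+1)$ and
\begin{gather*}
v_t=(1-\lambda_t)w_{t-1}+\lambda_tz_{t-1},\qquad
z_t=\Pi\Big(z_{t-1}-\frac t\beta\big(\nabla g(v_t)+\zeta_t\big)\Big),\\
w_t=(1-\lambda_t)w_{t-1}+\lambda_tz_t.
\end{gather*}
Let $A_t=\frac{t(t+1)}2(g(w_t)-\min g)+\frac\beta2\norm{z_t-v^*}^2$. Smoothness, convexity, and the projection inequality give
\[
A_t-A_{t-1}\le-t\ip{\zeta_t}{z_t-v^*}-\Big(\frac\beta2-L\Big)\norm{z_t-z_{t-1}}^2.
\]
The term $-t\ip{\zeta_t}{z_{t-1}-v^*}$ has mean zero. Since $\beta\ge4L$, the rest is at most
\[
\min\big\{t^2\norm{\zeta_t}^2/\beta,\ 2Dt\norm{\zeta_t}\big\}\le(t\norm{\zeta_t})^p\beta^{1-p}(2D)^{2-p}.
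\]
Summing yields $\E g(w_n)-\min g=O(LD^2/n^2+\sigma Dn^{-1/q})$. This is at most $\delta/2$ for some $n=O(\sqrt\kappa+(\sigma/\gamma)^q)$. By Markov's inequality, a final query at $w_n$ is successful with probability at least $1/2$.

\subsection{Lower bounds}

We use families of instances on $(\R^m)^J$, defined for all $m$ and indexed by unit vectors $u_1,\dots,u_J$. Their parameters do not depend on $m$. Each response uses a fresh coin $\xi\sim\operatorname{Bernoulli}(\pi)$. For some $\alpha>0$ independent of $m$, say that a query $v$ \emph{sees block $i$} if $|\ip{u_i}{v_i}|>\alpha\norm{v_i}$.

\begin{lemma}[Concealed directions]\label{lem:conceal}
Suppose that such a family has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $j<J$ and $v$ sees no block beyond $j$, then the response is a function of $\xi$, of $v$, of the numbers $\ip{u_i}{v_i}$ for $i\le J$, and of the vectors $u_1,\dots,u_{j+\xi}$.
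\item Every successful query sees a block $i\ge J/3$.
\end{enumerate}
Then the descent complexity is at least $J/(12\pi)$.
\end{lemma}

\begin{proof}
Draw the $u_i$ independently and uniformly, and consider an algorithm with $n\le J/(12\pi)$ queries. Answer it with the functions in (i), taking $j$ to be the number of earlier coins equal to $1$. Use the true oracle once $j\ge J$.

While $j<i$, this run observes $u_i$ only through inner products with its queries. Orthonormalize the $i$th blocks of these queries in order. By rotational invariance, the resulting coordinates of $u_i$ are distributed as the first coordinates of a uniform unit vector. The projection of $u_i$ onto their span therefore has expected squared norm at most $n/m$.

With probability at least $1-Jn/(m\alpha^2)$, no query sees a block beyond the current $j$, and the run is the true one. Success then requires at least $J/3$ coins equal to $1$. This has probability at most $1/4$. For large $m$, the total success probability is below $1/2$.
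\end{proof}

Rescaling the argument and the values of $g$ can give $\mu$ and $\delta$ any prescribed values. It preserves the condition number and the ratio of any gradient to $\gamma$. We may therefore describe each family in convenient units.

Our noisy oracles return $\nabla g+(\xi/\pi-1)z$ for a vector $z=z(v)$ of norm $O(\gamma)$. This noise is centered, has $p$th moment $O(\gamma^p\pi^{1-p})$, and vanishes when $\pi=1$. Hence we can choose
\begin{equation}\label{eq:pi}
1/\pi=\Omega\big(1+(\sigma/\gamma)^q\big).
\end{equation}

\emph{The stochastic term.} Take $J=1$, $g(v)=\frac12\norm v^2-\ip{u_1}v$, $\delta=1/4$, and $z=-u_1$. A successful query has $\ip{u_1}v\ge\frac12\norm v^2+\frac14>\frac12\norm v$. Lemma~\ref{lem:conceal} applies with $\alpha=1/2$. It gives $\DD_\star=\Omega(1+(\sigma/\gamma)^q)$ for both classes. This also settles the case of bounded $\kappa$.

\emph{The term $\sqrt\kappa$.} Put $s_j=\ip{u_j}{v_j}$, $c=1/(200J)$, and
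\begin{align*}
Q(v)&=\frac{(1-s_1)^2}{16J}+\frac12\sum_{j=2}^J(s_{j-1}-s_j-2c)_+^2,\\
g(v)&=M\big(20J+Q(v),\,20\norm v^2\big)-20J-\frac1{16J}+\frac{\norm v^2}{200J^2}.
\end{align*}
The function $Q$ is nonnegative, convex, and $5$-smooth, so $\norm{\nabla Q}^2\le10Q$. By~\eqref{eq:hessM}, $g$ is $O(1)$-smooth. It is $(100J^2)^{-1}$-strongly convex. Moreover,
\[
g(0)=0,\qquad g\ge Q-\frac1{16J},\qquad g(u_1,\dots,u_J)=-\frac1{16J}+\frac1{200J}.
\]
Thus $g$ is a descent instance for $\delta=1/(100J)$. We use exact gradients, so $\pi=1$, and we take $\alpha=c/\sqrt{5J}$.

Since $Q\le1+5\norm v^2$, the function $g$ is positive and independent of the $u_j$ when $\norm v^2\ge5J$. Inside this ball, an unseen block has $|s_j|\le c$. A hinge between two unseen blocks therefore has zero gradient, which gives (i). If $|s_J|\le c$, then
\[
(1-s_1)+\sum_{j=2}^J(s_{j-1}-s_j-2c)_+\ge0.99.
\]
The Cauchy--Schwarz inequality gives $Q\ge0.99^2/(18J)>1/(16J)-\delta$, which proves (ii). Taking $J=\Theta(\sqrt\kappa)$ yields $\DD_\SC=\Omega(\sqrt\kappa)$.

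\emph{PL functions.} Let $F$ be the function of Lemma~\ref{lem:chain}(c) with $T=J$, and put $g=F-F(0)$ and $\delta=30J$. By Lemma~\ref{lem:chain}(a), $g$ is $O(1)$-smooth. Since $62.5J\le F(0)\le66J$, it is a descent instance. We may take $\mu=\Theta(1/J)$, so that $\gamma=\Theta(1)$. Let $\alpha=1/2$ and
\[
z=\frac14\sum_{i=1}^J\rho(4\chi_i-3)\,\nabla\big[\rho(r_i/16)\big].
\]
At most one summand is nonzero, and $\norm z\le1$.

An unseen block has $r_i\ge3/4$. If no block beyond $j$ is seen, then $H(r_i)$ and $\theta_i$ have zero gradient for $i>j$, and $\chi_i\le0$ for $i\ge j+2$. Apart from inner products, the vector $u_{j+1}$ then enters $\nabla g$ only through $z$, and later vectors do not enter. This gives (i).

A successful query has $F\le36J$. Each unseen block contributes at least $62.5$ to $F$, so more than $J/3$ blocks are seen. This gives (ii). Taking $J=\Theta(\kappa)$ and using~\eqref{eq:pi}, we obtain $\DD_\PL=\Omega(\kappa+\kappa(\sigma/\gamma)^q)$. This completes the proof of Proposition~\ref{prop:descent}.\qed

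\end{document}
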